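# The Round Complexity of Adaptive Sampling for Convex Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simchowitz, Jamieson, Suchow and Griffiths showed that a sequential sampler can learn a convex function on an interval, to $L_\infty$ error $\epsilon$, at nearly the cost of an oracle that already knows the function. We determine how much of this survives when the samples are collected in $r$ rounds. Their passive and active complexities are the $L^\infty$ and $L^1$ norms of a local measure of curvature. We prove that, at constant noise, $r$ rounds attain the $L^p$ norm with $p=(3^r-1)/(3^r-3)$ and no smaller $p$, and we give the corresponding formula at every noise level. The lower bound holds even for fully sequential designs that cross the interval $r$ times. Thus about $\log_3\log(1/\epsilon)$ rounds are necessary and sufficient to match the oracle on the line. We then construct an example showing that this fails in dimension four. There, $r$ rounds lose a factor $\epsilon^{-1/(2r)}$ up to logarithms, so order $\log(1/\epsilon)/\log\log(1/\epsilon)$ rounds are needed.

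## 1 Introduction

An experimenter who measures a discount curve recruits a group of participants, studies their answers, and only then designs the next session. Redesigns are slow, so there are few of them. Simchowitz, Jamieson, Suchow and Griffiths [13] analyse two extremes. A uniform design fixed in advance pays for the maximum curvature of the unknown convex function. A design revised after every sample pays only for the average curvature, and nearly matches an *oracle allocation* tailored to the function. We ask how little interaction is enough for this gain.

Let $\mathcal F$ be the class of convex 1-Lipschitz functions on $[0,1]$. A query at $x$ returns $f(x)$ plus independent $N(0,\sigma^2)$ noise, where $\sigma\ge0$ is known. An *$r$-round algorithm* submits $r$ lists of queries, each chosen from the answers to the earlier lists. An *$r$-sweep algorithm* sees every answer immediately, but its queries form $r$ consecutive runs, each weakly monotone in a direction fixed beforehand. Sorting each list turns rounds into sweeps. Algorithms may be randomized, and a *budget* $n$ bounds their total number of queries. These restrictions apply to every sequence of answers.

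We prove the following.

- **A complexity measure for $r$ rounds.** We define a function-specific quantity $\mathcal N_r(f,\epsilon)$ that interpolates between the two complexities of [13], and attain it up to logarithms (Theorem 3.1). Two rounds already give the minimax rate over $\mathcal F$.
- **A matching lower bound.** It holds at every noise level, and for sweeps as well as rounds (Theorem 3.2).
- **An exact threshold in the number of knots.** With $r$ rounds, functions with $r$ knots can be learned at a nearly parametric rate. Functions with $r+1$ knots cannot (Corollary 3.4).
- **An obstruction in dimension four.** We construct a family on which matching the oracle takes almost exponentially more rounds than on the line (Theorem 3.5).

### 1.1 Related Work

The modulus, the secant test and the oracle allocation come from [13], which builds on Cai, Low and Xia [2]. For noiseless data, Rote [12] and Daskalakis, Diakonikolas and Yannakakis [4] study fully sequential approximation of convex curves, and Bonito et al. [1] determine non-adaptive rates.

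The closest lower bound is that of Duchi, Ruan and Yun [6] for batched convex *minimization*. In one dimension it has the rate exponent $(1-3^{-r})/2$. Our bounds reduce to this exponent at constant noise with boundedly many knots, and we claim neither the exponent nor the device of hiding one scale per round. What is new on the line is the dependence on the function and the noise level, the treatment of sweeps, and the knot threshold.

Duchi et al. also show that $O(d\log\log n)$ rounds nearly attain the sequential rate for minimization in dimension $d$. Doubly logarithmic round counts hold for batched bandits as well [9, 11]. Theorem 3.5 shows that function-specific convex regression behaves differently. Multistage designs for change points appear in [10], and monotone query orders in [3].

Proposition 3.3 adapts the line-intersection step of Eisner and Severance [7]. The example in dimension four starts from the classical join of two polygons, which has few vertices and facets but many edges [8]. Verifying a polytope at its vertices and facets is an idea from geometric probing [5].

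## 2 Learning a Convex Function in Few Rounds

Throughout, $\epsilon\in(0,1/2]$ and
$$v:=1+\sigma^2/\epsilon^2,\qquad H:=\log_2(4/\epsilon).$$
For an interval $I$, let $cI$ be the concentric interval of length $c|I|$. A function *has $k$ knots* if it is piecewise linear with $k$ changes of slope. Write
$$\Delta(f,[a,b]):=\tfrac12\big(f(a)+f(b)\big)-f\big(\tfrac{a+b}2\big).$$
On $I$, the secant of a convex $f$ exceeds $f$ by at most $2\Delta(f,I)$ [13, Lemma 2.1].

**Definition 1.** Let $\omega(x)=\omega(f,x,\epsilon)$ be the least $t\in[0,1]$ with $\Delta(f,[x-t,x+t]\cap[0,1])\ge\epsilon$, or $1$ if there is none. For $1\le p\le\infty$, put
$$\Lambda_p=\Lambda_p(f,\epsilon):=\|1/\omega\|_{L^p[0,1]}.$$

This extends the modulus of [13] up to the endpoints. As checked in Section 6, $\Lambda_1$ and $\Lambda_\infty$ are within constant factors of the quantities $\Lambda_{\rm avg}$ and $\Lambda_{\max}$ of that paper. Section 6 also proves the following lemma.

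**Lemma 2.1.** *Let $f\in\mathcal F$.*

(a) *$\omega$ is 1-Lipschitz and $\epsilon\le\omega\le1$. If $f$ has at most $k$ knots, with $k\ge1$, then $\Lambda_1\le2kH$.*

(b) *$\Lambda_2^2\le8/\epsilon$.*

(c) *If $\Delta(f,I)\ge4\epsilon$ and $0\le q\le1$, then*
$$\Big(\frac{\Delta(f,I)}{\epsilon|I|}\Big)^q\le18\int_{2I\cap[0,1]}\omega^{-1-q}.$$

(d) *If $J'\subset J$ and $3J\subset[0,1]$, then $\Delta(f,3J')/|J'|\le\frac32\Delta(f,3J)/|J|$.*

**Definition 2.** For $0\le i<r$, let $m_i:=i+(3^{r-i}-1)/2$, and define $p_i$ by $1/p_i+1/m_i=1$. The *$r$-round complexity* of $f$ is
$$\mathcal N_r(f,\epsilon):=\max_{0\le i<r}\ v^{\,1-i/m_i}\,\Lambda_{p_i}(f,\epsilon).$$

The index $i$ counts the initial rounds whose progress is limited by the spacing of the design rather than by noise. The numbers $m_i$ decrease from $(3^r-1)/2$ to $r$.

By Hölder's inequality, $\Lambda_{p_i}\le\Lambda_1\epsilon^{-1/m_i}$. So if $\sigma^2\ge\epsilon$, the term $i=0$ is largest, and
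$$\mathcal N_r=v\,\Lambda_p\qquad\text{with}\qquad p=\frac{3^r-1}{3^r-3}=\infty,\ \tfrac43,\ \tfrac{13}{12},\ \tfrac{40}{39},\dots\tag{1}$$
If $\sigma\le\epsilon$, then $\mathcal N_r$ is within a factor $2$ of $\Lambda_{r/(r-1)}$. In both regimes, $r=1$ gives the passive complexity of [13] and $r\to\infty$ gives the active one.

### 2.1 Examples

**The whole class.** For $r\ge2$ all $p_i$ are at most $2$, so $\mathcal N_r\le v\sqrt{8/\epsilon}$. This order is needed near a quadratic even with unlimited interaction [13, Theorem 3.3].

**Piecewise linear functions.** Suppose $f$ has at most $k$ knots, $r\ge2$ and $\sigma=1$. Interpolating between $\Lambda_1$ and $\Lambda_2$ gives
$$\mathcal N_r\le v\,\Lambda_1^{1-2/m_0}\Lambda_2^{2/m_0}\le CH\,k\epsilon^{-2}\,(k^2\epsilon)^{-2/(3^r-1)}.\tag{2}$$

## 3 Main Results

Algorithm 1, described in Section 4, takes $r,\epsilon,\delta$ and a budget $n$. It runs in $r$ rounds and either returns an estimate or abstains.

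**Theorem 3.1 (Upper bound).** *There is a universal constant $C_0$ such that, for every $f\in\mathcal F$, the following holds with probability at least $1-\delta$. Any estimate returned by Algorithm 1 satisfies $\|\hat f-f\|_\infty\le14\epsilon$, and an estimate is returned if*
$$n\ge C_0\,r^2H^2\log\Big(\frac r{\epsilon\delta}\Big)\,\mathcal N_r(f,\epsilon).$$

For the lower bound, fix $K\ge1$. An algorithm *fails on $g$* if, when $g$ is the true function, its error exceeds $K\epsilon$ with probability at least $1/4$.

**Theorem 3.2 (Lower bound).** *There are $c,C>0$, depending only on $K$, such that the following hold for every $r$-sweep algorithm with budget $n$.*

(i) *Let $k\ge1$ be an integer, let $M\ge4k$, and suppose $rkM\le c/\epsilon$. If*
$$n\le c\,r^{-6}\max_{0\le i<r}v^{1-i/m_i}\,k^{1/p_i}M^{1/m_i},$$
*then the algorithm fails on some $g\in\mathcal F$ with at most $(r+1)k$ knots and $\Lambda_\infty(g,\epsilon)\le CrM$.*

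(ii) *Let $f\in\mathcal F$. If $n\le c\,r^{-7}H^{-1}\mathcal N_r(f,\epsilon)$, then the algorithm fails on some $g\in\mathcal F$ with*
$$\Lambda_p(g,\epsilon)\le CrH\,\Lambda_p(f,\epsilon)\qquad\text{for all }p\in[1,\infty].$$

The hard function in (ii) cannot always be $f$ itself, because an algorithm may be tailored to $f$. It is instead a function that is essentially no more complex than $f$ in any of the norms $\Lambda_p$. It plays the role of the translate in the passive lower bound of [13, Remark A.2].

The $r+1$ knots in (i) cannot be reduced to $r$.

**Proposition 3.3.** *There is an $r$-round algorithm with budget $Cr^2H^2v\log(r/\epsilon\delta)$ that has error at most $27\epsilon$, with probability at least $1-\delta$, on every $f\in\mathcal F$ with at most $r$ knots.*

### 3.1 Comparing the Bounds

**Corollary 3.4.** *Let $\sigma=1$ and $\epsilon\to0$, and require error $O(\epsilon)$ with probability $4/5$.*

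(a) *Fix $r\ge2$ and let $1\le k\le\epsilon^{-1/2}$. Up to powers of $H$, the $r$-round sample complexity of the functions in $\mathcal F$ with at most $k$ knots is*
$$\epsilon^{-2}\quad\text{if }k\le r,\qquad\qquad k\epsilon^{-2}(k^2\epsilon)^{-2/(3^r-1)}\quad\text{if }k>r.$$

(b) *To succeed on every $f\in\mathcal F$ once $n\ge H^{O(1)}v\Lambda_1(f,\epsilon)$, it is necessary and sufficient to use $(1+o(1))\log_3\log(1/\epsilon)$ rounds.*

*Proof.* (a) The upper bounds follow from Proposition 3.3, and from Theorem 3.1 with (2). Distinguishing two constant functions takes order $\epsilon^{-2}$ samples. For $k>r$, apply Theorem 3.2(i) with $k'=\max\{1,\lfloor c_rk\rfloor\}$ in place of $k$ and with $M=c/(rk'\epsilon)$, where $c_r>0$ is small.

(b) Sufficiency follows from $\Lambda_{p_0}\le\Lambda_1\epsilon^{-2/(3^r-1)}$. For necessity, take $k=1$ and $M=c/(r\epsilon)$ in Theorem 3.2(i). The hard function has $\Lambda_1\le2(r+1)H$. For $r\le H$, the guarantee therefore forces $\epsilon^{-2/(3^r-1)}\le H^{O(1)}$, that is, $3^r=\Omega(H/\log H)$. ∎

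### 3.2 An Obstruction in Dimension Four

The oracle allocation of [13] is a finite set of points such that any convex function close to $f$ on the set is close to $f$ everywhere. Sampling each point about $v$ times verifies $f$. On the line this set has $\Lambda_1$ points up to logarithms, so Corollary 3.4(b) counts the rounds needed to match the oracle. The same benchmark makes sense in any dimension.

**Theorem 3.5.** *Let $N\ge2$ be even, $\epsilon=1/(20N^2)$ and $\sigma>0$. There is a family $\{f_\theta\}$ of convex 3-Lipschitz functions on $\Omega=[0,1]^3\times[-2,2]$, all within $5\epsilon$ of one known function, with the following properties.*

(i) *For every $K\ge1$ and every $\theta$, there is a set $S_\theta$ of at most $C_KN\log^5N$ points such that every convex $g$ with $|g-f_\theta|\le\epsilon/(13K)$ on $S_\theta$ satisfies $\|g-f_\theta\|_\infty\le\epsilon/K$.*

(ii) *Every $r$-round algorithm with budget $n\le cN^{1+1/r}\sigma^2/\epsilon^2$ has error greater than $\epsilon$, with probability at least $1/4$, on some $f_\theta$.*

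(iii) *Some $r$-round algorithm with budget $CrN^{1+1/r}v\log(rN/\delta)$ identifies $\theta$ with probability at least $1-\delta$.*

*Here $c$ and $C$ are universal.*

At $\sigma=1$, coming within a polylogarithmic factor of the oracle's cost $N\epsilon^{-2}$ on this family therefore takes $\Theta(\log(1/\epsilon)/\log\log(1/\epsilon))$ rounds.

On the line, the early rounds search for large features, which are cheap to detect, so they can make very long strides. In the example every stage of the search concerns differences of order $\epsilon$, and no stage is cheap.

## 4 Batched Secant Approximation

The algorithm of [13] bisects an interval after testing its secant error. Our algorithm runs many generations of such tests at once, with fewer samples on shorter intervals. It then gives each unresolved interval a budget that depends on the change of slope across it.

A *cell* is a dyadic interval $J$ with $3J\subset[0,1]$ and $|J|\ge\epsilon/2$. There are at most $4/\epsilon$ cells, of at most $H$ different lengths. Write $D(J):=\Delta(f,3J)$, and let $J^+$ be the dyadic parent of $J$. The *roots* are the cells $[2^{-j},2^{1-j}]$ with $j\ge2$, together with their mirror images. They tile $[0,1]$ apart from two end pieces of length less than $\epsilon$. Put
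$$X:=\frac n{C_0r^2H^2\log(r/\epsilon\delta)},\qquad\lambda:=8\log\frac{24r}{\epsilon\delta},$$
and, when $r\ge2$,
$$b(a):=\max\Big\{v,\ \max_{0\le i<r}\big(v^{m_i-i}a/X\big)^{1/(m_i-1)}\Big\}.$$

**Algorithm 1.** Abstain if $X<v$, or whenever the budget is about to be exceeded. Initially the active cells are the roots, each with $n_I=X$ and $a_I=\infty$. In each round, do the following for all active cells $I$ in parallel, with $\rho_I:=n_I/|I|$.

1. *Measure* each cell $J\subset I$ with $\rho_I|J|\ge1$: sample the endpoints and midpoint of $3J$, each $\lceil\lambda\rho_I|J|\rceil$ times. Let $\hat D(J)$ be the resulting estimate of $D(J)$, and let $e_J:=\epsilon\max\{1,\sqrt{v/(\rho_I|J|)}\}$.
2. *Examine* $I$. To examine a cell $J$, apply the first rule that fits.
   - **Split.** If $J$ was measured, $|J|\ge\epsilon$ and $\hat D(J)\ge5e_J$, examine both halves of $J$.
   - **Retire.** If $\rho_I|J|\ge v$, define $\hat f$ on $J$ as the empirical secant of $3J$.
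   - **Defer.** In round $r$, abstain. In an earlier round, make $J$ active for the next round, with $n_J:=5b(a_J)$ and
   $$a_J:=\min\Big\{a_I,\ \frac{2\hat D(J^+)}{\epsilon|J^+|},\ \frac{9e_J}{\epsilon|J|}\Big\}.$$
   Omit the last term if $J$ was not measured.

Finally, extend $\hat f$ by constants to the two end pieces.

Since $n_I\ge v$, an active cell is itself always split or retired. So the parent of a deferred cell was split in the same round.

### 4.1 Proof of the Upper Bound, Theorem 3.1

**Correctness.** Given the past, each empirical mean used for $J$ errs by more than $e_J/2$ with probability at most $2e^{-\lambda/8}$. There are at most $12r/\epsilon$ such means. We work on the event, of probability at least $1-\delta$, that none does. Then $|\hat D(J)-D(J)|\le e_J$.

If $\hat D(J)\ge5e_J$, then
$$D(J)\ge4\epsilon\qquad\text{and}\qquad\tfrac45\hat D(J)\le D(J)\le\tfrac65\hat D(J).\tag{3}$$
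Since $D(J)\le\frac32|J|$, the length condition for splitting then holds automatically. So a measured cell that is examined and not split has $D(J)\le6e_J$. On a retired cell $e_J=\epsilon$, and the error is at most $12\epsilon+\epsilon/2$. The end pieces add at most $\epsilon$. This proves the first claim.

These bounds and Lemma 2.1(d) also show, by induction on the round, that
$$D(J)\le a_I\,\epsilon|J|\qquad\text{for every active }I\text{ and every cell }J\subset I.\tag{4}$$
From now on, assume $X\ge\mathcal N_r(f,\epsilon)$. In particular $X\ge v$.

**The budget suffices.** An active cell $I$ uses at most $6\lambda Hn_I$ samples. In round 1, $\sum_In_I\le2HX$.

In a later round, (3) gives $a_I\le\frac52D(I^+)/(\epsilon|I^+|)$ and $D(I^+)\ge4\epsilon$. Apply Lemma 2.1(c) to $3I^+$. Each parent has two children, and the intervals $6I^+$ of any one length have bounded overlap. Hence
$$\sum_{I\text{ active}}a_I^q\le CH\Lambda_{1+q}^{1+q}\qquad(0\le q\le1).$$
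We use this with $q=0$ and with $q=1/(m_i-1)=p_i-1$, which is at most $1$ because $m_i\ge r\ge2$. The assumption on $X$ gives $v\Lambda_1\le X$ and $\Lambda_{p_i}\le Xv^{-(m_i-i)/m_i}$. Therefore
$$\sum_In_I\le CH\Big(v\Lambda_1+\sum_{i<r}\big(v^{m_i-i}/X\big)^{p_i-1}\Lambda_{p_i}^{p_i}\Big)\le CH(r+1)X.$$
The $r$ rounds together use at most $Cr^2H^2\lambda X$ samples, which is at most $n$ when $C_0$ is large.

**Nothing is deferred in round $r$.** Suppose that $J$ is deferred in round $r$. Let $I_1\supset\dots\supset I_r\supset J$ be its active ancestors in rounds $1,\dots,r$, with densities $\rho_1,\dots,\rho_r$. Then $\rho_1\ge4X$, $|J|<v/\rho_r$ and $D(J^+)\ge4\epsilon$.

If $r=1$, the midpoint of $J^+$ has $\omega\le3|J|<v/X$. This contradicts $X\ge v\Lambda_\infty$.

If $r\ge2$, put $a:=a_{I_r}$, $b:=b(a)$ and $z_j:=\rho_j/(va)$. By (4), $4\epsilon\le2a\epsilon|J|$, so $z_r<1$. We show that $z_r\ge1$.

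For $j<r$, either $I_{j+1}$ was not measured in round $j$, or the last term in the definition of $a_{I_{j+1}}$ applies. Since $a_{I_{j+1}}\ge a$,
$$\frac1{|I_{j+1}|}\ge\min\Big\{\rho_j,\ \Big(\frac{\rho_ja^2}{81v}\Big)^{1/3}\Big\}.$$
As $n_{I_{j+1}}\ge5b$, it follows that $z_{j+1}\ge\min\{\Phi(z_j),\Psi(z_j)\}$, where
$$\Phi(z):=bz,\qquad\Psi(z):=(b/v)z^{1/3}.$$
Both maps are increasing, and $\Phi\circ\Psi\ge\Psi\circ\Phi$ because $b\ge1$. So $z_r\ge\Psi^{r-1-i}(\Phi^i(z_1))$ for some $0\le i<r$. Using $3+9+\dots+3^{r-1-i}=m_i-i-1$, we obtain
$$z_r^{\,3^{r-1-i}}\ge(b/v)^{m_i-i-1}\,b^i\,\frac X{va}=\frac{b^{m_i-1}X}{v^{m_i-i}a}\ge1$$
by the definition of $b$. This is the required contradiction. ∎

### 4.2 Proof of Proposition 3.3

Each round processes a list of intervals, initially just $[0,1]$. Tile each listed interval $I$ by rescaled copies of the roots, down to length $\epsilon/2$. This gives at most $2H$ tiles $J$, each with $3J\subset I$, and two end pieces of length at most $\epsilon$. Estimate $f$ to within $\epsilon$ at the endpoints of $I$, of each $J$ and of each $3J$. On the end pieces, output the estimate at the nearer endpoint of $I$.

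Fix a tile $J=[x_-,x_+]$. Let $\ell_-$ and $\ell_+$ be the secant lines of the left and right thirds of $3J$. On $J$, both lie below $f$, with $\ell_\pm(x_\pm)=f(x_\pm)$, so they meet in $J$. Their empirical versions $\hat\ell_\pm$ are accurate to $3\epsilon$ on $J$.

If this is round $r$, or if $|\hat\ell_--\hat\ell_+|\le6\epsilon$ throughout $J$, output $\max\{\hat\ell_-,\hat\ell_+\}$ on $J$. Otherwise choose $z\in J$ with $|\hat\ell_-(z)-\hat\ell_+(z)|\le6\epsilon$, and list $[x_-,z]$ and $[z,x_+]$ for the next round.

When a tile stops before round $r$, the convex function $f-\ell_-$ is at most $12\epsilon$ at both ends of $J$. So the error on $J$ is at most $15\epsilon$.

Call an interval *flat* if $0\le f-\ell\le12\epsilon$ on it for some affine $\ell$. We claim that an interval listed in round $j$ is flat or has at most $r+1-j$ interior knots. Flatness passes to subintervals. If $I$ has interior knots strictly on both sides of $z$, both new intervals have fewer knots than $I$. Otherwise, say there is none to the left of $z$. Then $f=\ell_-$ on $[x_-,z]$, so $f(z)-\ell_+(z)\le12\epsilon$, and both new intervals are flat. This proves the claim.

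In round $r$, if $I$ has at most one interior knot, then $f=\max\{\ell_-,\ell_+\}$ on each tile. If $I$ is flat, then $f-\ell_-\le24\epsilon$ on each tile. Either way the error is at most $27\epsilon$.

A tile is passed on only if $I$ has an interior knot, which holds for at most $r$ listed intervals. Each round therefore lists at most $4rH$ intervals and uses $O(rH^2)$ points. Sampling each point $Cv\log(r/\epsilon\delta)$ times gives the required accuracy, by a union bound. ∎

## 5 Proofs of the Lower Bounds

Both proofs draw the function from a prior and compare the real experiment $\mathbb P$ with a reference experiment $\mathbb Q$, in which the means of some answers are altered. These are joint laws of the prior draw and the transcript. By the chain rule, $\mathrm{KL}(\mathbb Q\|\mathbb P)$ is the $\mathbb Q$-expected sum of the squared alterations, divided by $2\sigma^2$. If the algorithm errs with probability at least $1/2$ under $\mathbb Q$, and the total variation distance is at most $1/6$, then it errs with probability at least $1/3$ under $\mathbb P$.

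### 5.1 Proof of Theorem 3.2

By reflection, assume that the first sweep ascends. Put $\eta:=3K\epsilon$. We begin with a single cluster of knots.

**Lemma 5.1.** *Let $A\ge4$, $0\le i<r$ and $T:=v^{1-i/m_i}A^{1/m_i}$, and fix the sweep directions. There is a prior on functions*
$$g(x)=A\eta\sum_{l=0}^r(x-u_l)_+,\qquad u_l\in(0,1),$$
*with the following property. Any $r$-sweep algorithm on $\mathbb R$ with a finite budget that makes at most $n\le cr^{-6}T$ queries in $[0,1]$ has error greater than $K\epsilon$ on $[0,1]$ with probability at least $1/3$.*

*Proof.* Suppose first that $T\le16rv$. Put all knots at $1/2$, and with probability $1/2$ move two of them to $1/2\pm1/A$. The two functions are at distance $\eta$ and agree outside $[0,1]$. If $\sigma<\epsilon$, then $n<1$ for small $c$. Otherwise the divergence between the two transcripts is at most $n\eta^2/(2\sigma^2)\le144cK^2$. In both cases the claim follows.

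**The scales.** Now let $T>16rv$. Define $h_r:=1$ and
$$h_{j-1}:=(T/v)\,h_j^3\quad(j>i),\qquad h_{j-1}:=T\,h_j\quad(j\le i).$$
Then $h_0=T^i(T/v)^{m_i-i}=A$. The widths $w_j:=h_j/A$ satisfy $w_0=1$ and $w_j\le w_{j-1}/(16r)$.

**The prior.** Let $g_0=0$. Let $g_1$ have all $r+1$ knots at a point $c_1$, uniform on $[1/4,3/4]$. Independently, draw $\xi_j$ uniformly from $[0,w_{j-1}]$ for $2\le j\le r$, and $\xi_{r+1}$ uniformly from $\{0,w_r\}$.

For $2\le j\le r+1$, obtain $g_j$ from $g_{j-1}$ by breaking up the stack of $r+3-j$ knots at $c_{j-1}$. Move $r+2-j$ of them a distance $\xi_j$ *against* the direction of sweep $j$, to a point $c_j$. Move the remaining one a distance $(r+2-j)\xi_j$ the other way. For $j=r+1$ either direction will do. Set $g:=g_{r+1}$.

Each move preserves the sum of the knot positions. So $g_j=g_{j-1}$ outside the span of the moved knots. In particular, $g_j=g_{j-1}$ on the side of $c_j$ from which sweep $j$ approaches, and this also holds for $j=1$.

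All moves after step $j$ take place within
$$W_j:=[c_j-2rw_j,\ c_j+2rw_j]\subset[0,1],$$
so $g=g_j$ outside $W_j$. Thus $g-g_{j-1}$ vanishes at the near end of $W_j$. Both functions have slopes in $[0,(r+1)A\eta]$, whence
$$|g-g_{j-1}|\le8r^2\eta h_j\quad\text{on }W_j.\tag{5}$$

**The reference experiment.** Under $\mathbb Q$, answer sweep $j$ using $g_{j-1}$ on $W_j$ and $g_j$ elsewhere. The answers do not depend on $\xi_{r+1}$, whose two values change $g(c_r)$ by $\eta>2K\epsilon$. So the algorithm errs with probability at least $1/2$.

Let $Z_j$ count the queries of sweep $j$ that lie in $W_j$. Condition on $c_1,\dots,c_{j-1}$, on the algorithm's random seed and on the whole noise sequence. Under $\mathbb Q$ this fixes the first $j-1$ sweeps, and leaves $c_j$ uniform on an interval of length at least $w_{j-1}/2$.

Consider the sweep that would occur if all its queries were answered using $g_{j-1}$. It does not depend on $c_j$. Sweep $j$ under $\mathbb Q$ makes the same queries until it has passed $W_j$, and neither sweep can return. So both have $Z_j$ queries in $W_j$, and
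$$\mathbb E_{\mathbb Q}Z_j\le8rn\,\frac{w_j}{w_{j-1}}=\begin{cases}8rn/T,&j\le i,\\ 8rnv/(Th_j^2),&j>i.\end{cases}\tag{6}$$

**Comparison.** If $\sigma<\epsilon$, then $v\le2$. Run $\mathbb P$ and $\mathbb Q$ with the same randomness. They agree unless some $Z_j>0$, which has probability at most $16r^2n/T$.

If $\sigma\ge\epsilon$, let $\mathbb P'$ follow $\mathbb Q$ in the first $i$ sweeps and answer truthfully afterwards. The same coupling gives $\mathrm{TV}(\mathbb P,\mathbb P')\le8r^2n/T$. By (5), (6) and $v\le2\sigma^2/\epsilon^2$,
$$\mathrm{KL}(\mathbb Q\|\mathbb P')\le\sum_{j>i}\frac{8rnv}{Th_j^2}\cdot\frac{(8r^2\eta h_j)^2}{2\sigma^2}\le\frac{CK^2r^6n}T.$$
By Pinsker's inequality, $\mathrm{TV}(\mathbb P,\mathbb Q)\le1/6$ for small $c$. ∎

**Part (i).** Let $i$ attain the maximum, and put $A=M/k$. Draw $g^{(1)},\dots,g^{(k)}$ independently from the prior of Lemma 5.1, and set
$$g(x):=\sum_{l=1}^kg^{(l)}(kx-l+1).$$
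Each window $[(l-1)/k,\,l/k]$ holds $r+1$ knots, counted with multiplicity, and each knot raises the slope by $M\eta$. Since $(r+1)kM\eta\le1$ for small $c$, we have $g\in\mathcal F$.

An interval of half-length $t<1/(2k)$ meets at most two windows, so its $\Delta$ is at most $(r+1)M\eta t$. Hence $\Lambda_\infty(g,\epsilon)\le3K(r+1)M$.

Some window receives at most $2n/k$ queries in expectation. Stop the algorithm before it exceeds $24n/k$ queries there. By Markov's inequality, this changes its output with probability at most $1/12$. Treat the other $k-1$ summands as internal randomness, to be added to the answers and subtracted from the output. Lemma 5.1 then applies whenever $24n/k\le cr^{-6}T$. So the original algorithm errs with probability at least $1/3-1/12=1/4$ under the prior. Finally, $kT=v^{1-i/m_i}k^{1/p_i}M^{1/m_i}$.

**Part (ii).** Let $i$ attain the maximum in $\mathcal N_r(f,\epsilon)$. The values of $1/\omega$ fall into at most $H$ dyadic ranges. So for some $M_0\ge1$, the set $E=\{M_0\le1/\omega<2M_0\}$ is nonempty and satisfies $2M_0|E|^{1/p_i}\ge\Lambda_{p_i}(f,\epsilon)/H$.

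Put $k_0:=M_0\,|\{\omega\le2/M_0\}|$. Since $\omega$ is 1-Lipschitz, $1\le k_0\le M_0$. The choice of $E$ and Markov's inequality give, for every $p$,
$$k_0^{1/p_i}M_0^{1/m_i}\ge\frac{\Lambda_{p_i}(f,\epsilon)}{2H},\qquad k_0^{1/p}M_0^{1-1/p}\le2\Lambda_p(f,\epsilon).\tag{7}$$
With $p=2$, Lemma 2.1(b) yields $k_0M_0\le32/\epsilon$. Let $M:=c'M_0/r$ for a small constant $c'$.

If $M\ge4$, apply (i) with $k=\lfloor\min\{k_0,M/4\}\rfloor\ge c'k_0/(8r)$. The first inequality in (7) gives the stated budget. By Hölder's inequality and Lemma 2.1(a), the hard function satisfies
$$\Lambda_p(g,\epsilon)\le\Lambda_1(g,\epsilon)^{1/p}\Lambda_\infty(g,\epsilon)^{1-1/p}\le CrH\,k_0^{1/p}M_0^{1-1/p}.$$
The second inequality in (7) completes this case.

If $M<4$, then $\mathcal N_r(f,\epsilon)\le CrHv$. The constant functions $0$ and $\eta$ have all $\Lambda_p$ equal to $1$, and the two-point argument in Lemma 5.1 shows that they require $cv$ samples. ∎

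### 5.2 Proof of Theorem 3.5

#### 5.2.1 The construction

Write points of $\Omega$ as $(s,x,y,z)$, and put $t:=1-s$. Let $\Gamma:=\{0,1/N,\dots,1\}$ and $h:=1/(4N^2)=5\epsilon$. Define
$$P_\alpha:=2\alpha x-\alpha^2s,\quad Q_\beta:=2\beta y-\beta^2t,\quad P:=\max_{\alpha\in\Gamma}P_\alpha,\quad Q:=\max_{\beta\in\Gamma}Q_\beta.$$
Note that $0\le P,Q\le2$. The known function is
$$f_0:=\max\{P+z,\ Q-z\}.$$

Call the $N/2$ odd multiples of $1/N$ in $\Gamma$ the *rows*. The parameter $\theta$ assigns a value $\theta_\alpha\in\Gamma$ to each row $\alpha$. Set
$$\ell_\alpha:=\tfrac12(P_\alpha+Q_{\theta_\alpha})+hs,\qquad f_\theta:=\max\Big\{f_0,\ \max_{\text{rows }\alpha}\ell_\alpha\Big\}.$$
This is a maximum of $O(N)$ affine functions, each 3-Lipschitz. We have
$$\ell_\alpha-f_0=hs-\tfrac12(P-P_\alpha)-\tfrac12(Q-Q_{\theta_\alpha})-\big|z+\tfrac12(P-Q)\big|,\tag{8}$$
so $0\le f_\theta-f_0\le h$.

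**The rows do not interact.** Let $U_\alpha:=\{\ell_\alpha\ge f_0\}$. On $U_\alpha$ we have $P-P_\alpha\le2hs$. Since
$$P_{\alpha\pm1/N}-P_\alpha=\pm\tfrac2N(x-\alpha s)-s/N^2,$$
this forces $|x-\alpha s|\le3s/(4N)$.

Say that a point *belongs to row $\alpha$* if it satisfies this last inequality and has $s>0$. A point belongs to at most one row, and $\ell_\alpha>f_0$ is possible only at points of row $\alpha$. At such a point $f_\theta-f_0=(\ell_\alpha-f_0)_+$. Because $Q_\beta$ is concave in $\beta$, this is a unimodal function of $\theta_\alpha\in\Gamma$ with values in $[0,h]$.

**Test points.** Take $x=\alpha s$, $y=\beta t$ with $\beta\in\Gamma$, and $z=(Q-P)/2$. Then (8) gives
$$f_\theta-f_0=\big(hs-\tfrac t2(\beta-\theta_\alpha)^2\big)_+.\tag{9}$$
At $s=1/2$ this equals $h/2$ if $\beta=\theta_\alpha$, and $0$ otherwise. Distinct members of the family are therefore more than $2\epsilon$ apart.

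#### 5.2.2 The oracle allocation: part (i)

Put $\eta:=\epsilon/(13K)$. For a maximum $\phi$ of affine functions on a polytope, a *vertex of $\phi$* is the projection of a vertex of its epigraph. If a convex $g$ satisfies $g\le\phi+c$ at the vertices of $\phi$, it does so everywhere. We build $S_\theta$ in three steps, and assume that $g$ is convex with $|g-f_\theta|\le\eta$ on $S_\theta$.

**Step 1: the vertices of $f_0$.** Include all of them. We show that there are $O(N)$. A vertex of the epigraph is determined by its set of tight constraints, and has at least five.

Suppose $0<s<1$. By strict concavity in $\alpha$, either one piece or two consecutive pieces attain $P$. The same holds for $Q$. So a box constraint on $x$, $y$ or $z$ must be tight.

- If $x\in\{0,1\}$, only $P_0$ or only $P_1$ attains $P$.
- If $y\in\{0,1\}$, only $Q_0$ or only $Q_1$ attains $Q$.
- If $z=\pm2$, only one of $P+z$ and $Q-z$ attains $f_0$.

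Each case leaves $O(N)$ possible tight sets.

On the face $s=0$, the function $P=2x$ is affine, and at most two consecutive pieces attain $Q$. This again gives $O(N)$ vertices. The face $s=1$ is symmetric.

**Step 2: the sets $U_\alpha$.** Fix a row $\alpha$ and put $\gamma:=\eta/(2h)$, which depends only on $K$. Let $\Gamma'$ consist of $\theta_\alpha$ and those points $\theta_\alpha\pm\lceil(1+\gamma)^j\rceil/N$, $j\ge0$, that lie in $\Gamma$. Then $|\Gamma'|\le C_K\log N$.

For every $\beta\in\Gamma$, the set $\Gamma'$ contains $\theta_\alpha+\tau(\beta-\theta_\alpha)$ for some $\tau\in[(1+\gamma)^{-1},1]$. Put $Q':=\max_{\beta\in\Gamma'}Q_\beta$. Concavity in $\beta$ gives
$$Q'-Q_{\theta_\alpha}\le Q-Q_{\theta_\alpha}\le(1+\gamma)(Q'-Q_{\theta_\alpha}).$$

By (8), $U_\alpha$ lies in the polytope
$$\Pi_\alpha:=\{|x-\alpha s|\le s/N,\ \ Q'-Q_{\theta_\alpha}\le2h\}\cap\Omega.$$
On $\Pi_\alpha$ we have $0\le Q-Q'\le\eta$, the function $P$ is the maximum of three of its pieces, and no point belongs to another row. Hence $\phi:=\max\{P+z,\ Q'-z,\ \ell_\alpha\}$ satisfies $\phi\le f_\theta\le\phi+\eta$ on $\Pi_\alpha$.

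The epigraph of $\phi$ over $\Pi_\alpha$ is cut out by $C_K\log N$ inequalities in $\mathbb R^5$, so it has at most $C_K\log^5N$ vertices. Include these for every row. Then
$$g\le\phi+2\eta\le f_\theta+2\eta\quad\text{on }\Pi_\alpha.$$

A vertex of $f_\theta$ outside $\bigcup_\alpha U_\alpha$ is a vertex of $f_0$, since the two functions agree near it. So $g\le f_\theta+2\eta$ at every vertex of $f_\theta$, and therefore on all of $\Omega$.

**Step 3: centroids.** The $O(N)$ full-dimensional polytopes on which $f_\theta$ is affine cover $\Omega$. Include the centroid of each.

Let $w$ lie in one of them, with centroid $\bar w$. By the classical Minkowski–Radon inequality, a convex body in $\mathbb R^4$ with centroid $\bar w$ that contains $w$ also contains $w':=\bar w-(w-\bar w)/4$. On this polytope $g-f_\theta$ is convex, and $\bar w=\frac15w+\frac45w'$. Thus
$$-\eta\le\tfrac15(g-f_\theta)(w)+\tfrac45\cdot2\eta,$$
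which gives $(g-f_\theta)(w)\ge-13\eta$. This proves (i).

#### 5.2.3 The lower bound: part (ii)

Let $B:=\lfloor(N/2)^{1/r}\rfloor\ge N^{1/r}/4$. Draw the integers $N\theta_\alpha$ independently and uniformly from $\{0,\dots,2B^r-1\}$.

Some row $\alpha$ receives at most $2n/N$ queries in expectation. Stop the algorithm before it exceeds $n':=24n/N$ queries in that row. This changes its output with probability at most $1/12$. Condition on the other coordinates of $\theta$.

For $0\le j\le r$, divide the possible values of $\theta_\alpha$ into *level-$j$ blocks* of $2B^{r-j}$ consecutive values. Under $\mathbb Q$, answer round $j$ as if $\theta_\alpha$ were the least element of its level-$j$ block. The two elements of a level-$r$ block then give the same answers, so the algorithm errs with probability at least $1/2$.

Under $\mathbb Q$, the queries of round $j$ depend on $\theta_\alpha$ only through its level-$(j-1)$ block. Given that block and the queries, the level-$j$ block is uniform among $B$ choices.

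Fix a query in row $\alpha$. Its mean is unimodal in $\theta_\alpha$ and varies by at most $h$. So its oscillations over the $B$ sub-blocks are each at most $h$, and they sum to at most $2h$. Its expected squared alteration is therefore at most $2h^2/B$. Queries outside row $\alpha$ are not altered. Hence
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le\frac{n'h^2}{\sigma^2B}\le\frac{Cn\epsilon^2}{\sigma^2N^{1+1/r}}.$$
For small $c$, Pinsker's inequality gives $\mathrm{TV}(\mathbb P,\mathbb Q)\le1/6$. The original algorithm then errs with probability at least $1/3-1/12=1/4$.

#### 5.2.4 The matching algorithm: part (iii)

Let $B:=\lceil N^{1/r}\rceil$ and $w_j:=B^{r-j}/N$. Treat all rows in parallel, and estimate $f_\theta-f_0$ to within $h/6$ at every point used. We maintain that, before round $j$, each $\theta_\alpha$ is known to lie in an interval of length $4w_{j-1}$. This holds for $j=1$ since $w_0\ge1$.

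In round $j<r$, use the test points (9) with $t/s=h/w_j^2\le1/4$. Let $\beta$ range over the $O(B)$ multiples of $w_j$ in $[0,1]$ within distance $w_j$ of the known interval. The value (9) is at least $2h/5$ when $|\beta-\theta_\alpha|\le w_j$, and is $0$ when $|\beta-\theta_\alpha|\ge2w_j$. So the $\beta$ with the largest estimate is within $2w_j$ of $\theta_\alpha$.

In round $r$, test each of the $O(B)$ remaining values with $s=1/2$. In total there are $O(rNB)$ points, and $Cv\log(rN/\delta)$ samples at each suffice. ∎

## 6 Structural Results about the Modulus

Let $\mu=f''$, a nonnegative measure on $(0,1)$ of mass at most $2$. Let $\kappa_I(u)$ be the distance from $u$ to $\mathbb R\setminus I$. Then
$$\Delta(f,I)=\tfrac12\int\kappa_I\,d\mu,\tag{10}$$
as one checks on the functions $(x-u)_+$. In particular, $\Delta(f,I)$ is monotone under inclusion of intervals.

If $\Delta(f,[0,1])<\epsilon$, then $\omega\equiv1$ and parts (a)–(c) of Lemma 2.1 are immediate. Assume otherwise. By continuity, the interval defining $\omega(x)$ then has $\Delta$ exactly $\epsilon$.

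Let $t_L$ be the least $t$ with $\Delta(f,[0,2t])\ge\epsilon$, define $t_R$ symmetrically, and put $\bar I:=[t_L,1-t_R]$. On $\bar I$ we have $\omega(x)\le\min\{x,1-x\}$, and $\omega$ is the modulus of [13]. On $[0,t_L]$ we have $\omega(x)=2t_L-x$, and the right end is symmetric. So each end adds $\log2$ to $\int\omega^{-1}$ and leaves $\sup\omega^{-1}$ unchanged. This justifies the comparison with $\Lambda_{\rm avg}$ and $\Lambda_{\max}$.

### 6.1 Proof of Lemma 2.1

(a) The Lipschitz property follows from monotonicity of $\Delta$. By (10), an interval of half-length $t$ has $\Delta\le t$, so $\omega\ge\epsilon$. For piecewise linear $f$, $\omega(x)$ is also at least the distance from $x$ to the nearest knot. Integrating gives $\Lambda_1\le2k(1+\log(1/\epsilon))\le2kH$.

(b) By (10), $2\epsilon\le\int(\omega(x)-|u-x|)_+\,\mu(du)$ for every $x$. By (a), the integrand is at most $\omega(u)$. Where it is positive, $\omega(x)\ge\max\{|u-x|,\omega(u)/2\}$. Therefore
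$$2\epsilon\Lambda_2^2\le\int\omega(u)\int_{\mathbb R}\max\{|y|,\omega(u)/2\}^{-2}\,dy\,\mu(du)=8\mu((0,1))\le16.$$

(c) On $(0,t_L)$ we have $\kappa_I\le\kappa_{[0,2t_L]}$, so this range contributes at most $\epsilon$ to $\Delta(f,I)$. The same holds at the right end. Hence $\Delta(f,I)\le2\epsilon+|I|\,\mu(I\cap\bar I)/4$, and so
$$\mu(I\cap\bar I)\ge2\Delta(f,I)/|I|.$$

For $x\in I\cap\bar I$, let $B_x$ be the open interval of length $\omega(x)$ centred at $x$. Since $\omega(x)\le|I|$, we have $B_x\subset2I\cap[0,1]$. By (10), $\mu(B_x)\le4\epsilon/\omega(x)$. By (a), $\omega\le\frac32\omega(x)$ on $B_x$. Together these give
$$(\mu(B_x)/\epsilon)^q\le4\,\omega(x)^{-q}\le9\int_{B_x}\omega^{-1-q}.$$
A minimal finite cover of $I\cap\bar I$ by such intervals covers no point more than twice. Sum over this cover and use the subadditivity of $u\mapsto u^q$.

(d) The function $\kappa_{3J}/|J|$ is concave and nonnegative on $3J\supset3J'$, and is at least $1$ on $J$. The function $\kappa_{3J'}/|J'|$ is a tent on $3J'$ whose peak, of height $3/2$, lies in $J$. So the second function is at most $3/2$ times the first, and (10) gives the claim. ∎

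## A Additional Remarks

**Remark A.1 (Remaining gap on the line).** Theorems 3.1 and 3.2 match up to factors polynomial in $r$ and $H$, which we have not optimized. They identify the best guarantee expressible through the norms $\Lambda_p(f,\epsilon)$. Further structure can still help, as Proposition 3.3 shows.

**Remark A.2 (Other dimensions).** Theorem 3.5 is sharp for its own family. It does not give an upper bound on the rounds needed for all convex functions of four variables. Whether doubly logarithmically many rounds match the oracle in dimensions two and three is not settled here.
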